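\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Proof of Linear Convergence and Finite Termination for Complementarity Constrained Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiao, Zhang, and Zhong proved that a safeguarded projected-gradient method for least squares over the complementarity set converges linearly, and they bounded the number of iterations needed for active-face identification and finite termination. Their proof splits the projected-gradient mapping into polyhedral pieces and applies Hoffman's error bound piece by piece. We obtain the same conclusions, with the same constants, without the splitting and without Hoffman's bound. One short compactness argument shows that the equation residual is at most a constant times the length of a projected-gradient step. The rate and both error bounds follow from this inequality. The proof is self-contained, and it does not need the original restriction to finitely many stepsizes.
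\end{abstract}

\section{Introduction}

Many piecewise-linear problems ask for a solution of a linear system in nonnegative, pairwise complementary variables. Given $P,Q\in\mathbb R^{m\times n}$ and $c\in\mathbb R^m$, such a solution can be sought through
\begin{equation}\label{eq:model}
    \min_{(u,v)\in\mathcal C}\Phi(u,v):=\frac12\|Pu+Qv-c\|^2,
    \qquad
    \mathcal C:=\{(u,v)\in\mathbb R^n_+\times\mathbb R^n_+:u\odot v=0\},
\end{equation}
where $\odot$ is the entrywise product. Two standard problems fit this model.

\begin{example}[GAVE]
For the generalized absolute value equation $Ax-B|x|=b$, let $u$ and $v$ be the positive and negative parts of $x$, and take $(P,Q,c)=(A-B,-A-B,b)$.
\end{example}

\begin{example}[LCP]
For the linear complementarity problem $u\geq0$, $v=Mu-b\geq0$, $u\odot v=0$, take $(P,Q,c)=(M,-I,b)$.
\end{example}

Xiao, Zhang, and Zhong \cite{xzz} solve \eqref{eq:model} by projected-gradient steps combined with occasional linear solves on a face of $\mathcal C$. Their main result assumes that the initial sublevel set is bounded and that projected stationary points have zero residual. It gives a global linear rate, an iteration bound for identifying a face that contains a solution, and iteration bounds for finite termination \cite[Theorems~5 and~6, Corollary~6]{xzz}. This paper gives a simpler proof of all three parts.

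\subsection{Related work}

The work in the proof of \cite{xzz} lies in two error bounds. The first bounds the distance to the solution set by the equation residual, using Hoffman's theorem \cite{hoffman} on the faces of $\mathcal C$ \cite[Proposition~3]{xzz}. The second bounds the same distance by the projected-gradient residual. For this, $\mathcal C$ is covered by polyhedra, indexed by four sign vectors, on which a branch of the iteration is affine, and Hoffman's theorem is applied again \cite[Proposition~4]{xzz}. Each time, the pieces without solutions need a separate argument. The polyhedra of the second cover move with the stepsize, so the stepsizes are confined to a finite set. An interval of stepsizes is allowed only under an extra hypothesis on the Hoffman constants \cite[Remark~3]{xzz}.

Piecewise arguments are the established route to such bounds. They underlie Robinson's theorem on polyhedral multifunctions \cite{robinson}, the error bound of Luo and Tseng for affine variational inequalities \cite{lt-avi}, and the analysis of piecewise-linear iterations in \cite{vantreek}. For nonconvex problems, local linear rates can also be derived from calmness \cite{wang} or from the calculus of Kurdyka--\L{}ojasiewicz exponents \cite{lipong}. Quoting these results could shorten the text of \cite{xzz}, but the polyhedral argument would remain inside the citation. None of them is used here. For P-matrix LCPs, Alcantara and Lee \cite{alcantara} had earlier obtained global convergence, local linear rates, and component identification for projection methods.

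Several of our steps are standard. Combining sufficient descent with an error bound, and proving an error bound by normalizing a violating sequence, are familiar from the work of Luo and Tseng \cite{lt-avi,lt-descent}. Estimating the distance to a solution by the length of a descent path is the classical \L{}ojasiewicz argument; see \cite{bolte,karimi}. The passage from the rate to the iteration bounds follows \cite{xzz}. The part we have not found in earlier work is the proof of Proposition~\ref{prop:key}, which replaces the polyhedral analysis.

\subsection{Contributions}

\begin{itemize}
    \item We compare the equation residual directly with the step length (Proposition~\ref{prop:key}). This comparison does not involve the distance to the solution set, and its proof needs no faces and no case distinction. It uses only that $\mathcal C$ is closed and that a projection onto $\mathcal C$ either keeps an entry or sets it to zero.

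    \item We deduce both error bounds, the linear rate, and the iteration bounds of \cite{xzz} (Theorems~\ref{thm:linear} and~\ref{thm:identification}, Corollary~\ref{cor:termination}). The stepsizes may range over a whole interval.

    \item Independently, we prove the global convergence theorem under the matrix condition \cite[Theorem~4]{xzz} by testing the projection against one point. This yields an explicit rate and does not assume bounded iterates (Theorem~\ref{thm:matrix}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and records the property of the projection that we need. Section~\ref{sec:algorithm} recalls the method. Section~\ref{sec:analysis} contains the convergence proofs, and Section~\ref{sec:conclusion} comments on their scope.

\section{Preliminaries}\label{sec:prelim}

Vector norms are Euclidean and matrix norms are spectral. We write $x^\pm:=\max\{\pm x,0\}$ entrywise. Put $y:=(u,v)$ and $H:=[P,\ Q]\neq0$, and let
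\[
    L:=\|H\|^2,\qquad r(y):=Hy-c,\qquad \mathcal S:=\{y\in\mathcal C:r(y)=0\}.
\]
Thus $\Phi(y)=\frac12\|r(y)\|^2$ and $\nabla\Phi(y)=H^\top r(y)$.

The \emph{faces} of $\mathcal C$ are the closed cones
\[
    F_s:=\{(u,v)\in\mathcal C: v_i=0\text{ if }s_i=1,\ u_i=0\text{ if }s_i=-1\},
    \qquad s\in\{-1,1\}^n.
\]
The \emph{activity vector} of $y\in\mathcal C$ is $\vartheta(y):=\sgn(u-v)\in\{-1,0,1\}^n$. We have $y\in F_s$ exactly when $s$ agrees with the nonzero entries of $\vartheta(y)$. Replacing the zero entries by $1$ gives the \emph{selected face} $F(y)$, which contains $y$.

For $\alpha>0$, let $\mathcal P_\alpha(y)$ be the set of Euclidean projections of $y-\alpha\nabla\Phi(y)$ onto $\mathcal C$. It is nonempty because $\mathcal C$ is closed. Completing the square gives
\begin{equation}\label{eq:psi}
    \mathcal P_\alpha(y)=\argmin_{z\in\mathcal C}\psi_\alpha(y,z),
    \qquad
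    \psi_\alpha(y,z):=\langle\nabla\Phi(y),z-y\rangle+\frac{1}{2\alpha}\|z-y\|^2.
\end{equation}

\begin{definition}
We call $y\in\mathcal C$ \emph{projected stationary} if $y\in\mathcal P_\alpha(y)$ for some $\alpha>0$.
\end{definition}

\begin{proposition}\label{prop:projection}
If $\bar y\in\mathcal P_\alpha(y)$, then $\bar y\odot\bigl(\bar y-y+\alpha H^\top r(y)\bigr)=0$.
\end{proposition}

\begin{proof}
A positive entry of $\bar y$ can be moved slightly in either direction without leaving $\mathcal C$. Hence the corresponding partial derivative of $\psi_\alpha(y,\cdot)$ vanishes at $\bar y$.
\end{proof}

\section{Algorithmic Framework}\label{sec:algorithm}

Algorithm~\ref{alg:main} is the method of \cite{xzz}. After each projected-gradient step, it may attempt a \emph{refinement}, in which the linear system $Hy=c$ is solved on the selected face. The attempt is triggered by a small residual or by an activity vector that has stopped changing. How the candidate is computed plays no role until Corollary~\ref{cor:termination}.

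\begin{algorithm}[htbp]
\caption{The safeguarded projected-gradient method of \cite{xzz}}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $y^0\in\mathcal C$, an integer $q\geq1$, and $\tau\geq0$. Put $\nu_0:=0$ and $s_c:=\max\{1,\|c\|\}$.
\FOR{$k=0,1,2,\ldots$}
    \STATE Pick $\alpha_k>0$ and any $\bar y^{k+1}\in\mathcal P_{\alpha_k}(y^k)$. Put $y^{k+1}:=\bar y^{k+1}$.
    \STATE Put $\nu_{k+1}:=\nu_k+1$ if $\vartheta(\bar y^{k+1})=\vartheta(y^k)$, and $\nu_{k+1}:=0$ otherwise.
    \IF{$\|r(\bar y^{k+1})\|\leq s_c\tau$ or $\nu_{k+1}\geq q$ (the trigger $\mathcal T_k$)}
        \STATE Attempt to compute a refinement $\widehat y^{k+1}$ from the face $F(\bar y^{k+1})$.
        \STATE If $\widehat y^{k+1}\in\mathcal C$ and $\Phi(\widehat y^{k+1})\leq\Phi(\bar y^{k+1})$, replace $y^{k+1}$ by $\widehat y^{k+1}$.
    \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The acceptance test ensures that
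\begin{equation}\label{eq:safeguard}
    y^{k+1}\in\mathcal C,\qquad \Phi(y^{k+1})\leq\Phi(\bar y^{k+1}).
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}

We first reduce the analysis to showing that one projected-gradient step decreases $\Phi$ by a fixed factor. Section~\ref{sec:matrix} verifies this under the matrix condition and is not needed in the later proofs. Section~\ref{sec:linear} verifies it under the general hypotheses, and Section~\ref{sec:identification} converts the rate into iteration bounds.

\subsection{Descent and contraction}

\begin{assumption}\label{ass:step}
All $\alpha_k$ lie in a set $\mathcal A\subseteq[\underline\alpha,\overline\alpha]$, where $0<\underline\alpha\leq\overline\alpha<1/L$.
\end{assumption}

The set $\mathcal A$ may be the whole interval. Put
\[
    c_d:=\frac{1}{2\overline\alpha}-\frac L2>0,
    \qquad
    \mathcal L_0:=\{y\in\mathcal C:\Phi(y)\leq\Phi(y^0)\}.
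\]
By a \emph{step} we mean any triple $(y,\alpha,\bar y)$ with $y\in\mathcal L_0$, $\alpha\in\mathcal A$, and $\bar y\in\mathcal P_\alpha(y)$. We begin with the usual descent estimate.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass:step}, every step satisfies
\[
    \Phi(\bar y)+c_d\|\bar y-y\|^2\leq\Phi(y)+\psi_\alpha(y,\bar y)\leq\Phi(y).
\]
\end{lemma}

\begin{proof}
Expand $\Phi(\bar y)=\Phi(y)+\langle\nabla\Phi(y),\bar y-y\rangle+\frac12\|H(\bar y-y)\|^2$ and use $\frac L2+c_d\leq\frac1{2\alpha}$. The second inequality holds because $\psi_\alpha(y,\bar y)\leq\psi_\alpha(y,y)=0$.
\end{proof}

In particular, steps do not leave $\mathcal L_0$, and by \eqref{eq:safeguard} each $(y^k,\alpha_k,\bar y^{k+1})$ is a step. The next lemma shows that the residual error bound is a consequence of contraction.

\begin{lemma}\label{lem:contraction}
Let Assumption~\ref{ass:step} hold, and let $\theta\in(0,1)$ satisfy
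\begin{equation}\label{eq:contraction}
    \Phi(\bar y)\leq\theta\,\Phi(y)\qquad\text{for every step}.
\end{equation}
Then $\mathcal S\neq\varnothing$, and there is $\kappa_r>0$ such that
\begin{equation}\label{eq:residual_bound}
    \dist(y,\mathcal S)\leq\kappa_r\|r(y)\|\qquad\text{for all }y\in\mathcal L_0.
\end{equation}
For any such $\kappa_r$, with $C_0:=\kappa_r\sqrt{2\Phi(y^0)}$, and for all $k\geq0$,
\begin{equation}\label{eq:rates}
    \Phi(y)\leq\theta^k\Phi(y^0),
    \qquad
    \dist(y,\mathcal S)\leq C_0\,\theta^{k/2},
    \qquad y\in\{y^k,\bar y^{k+1}\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $y\in\mathcal L_0$ and $\alpha\in\mathcal A$, and let $z^0:=y$ and $z^{j+1}\in\mathcal P_\alpha(z^j)$. Lemma~\ref{lem:descent} and \eqref{eq:contraction} give
\[
    c_d\|z^{j+1}-z^j\|^2\leq\Phi(z^j)\leq\tfrac12\theta^j\|r(y)\|^2.
\]
Hence $\sum_j\|z^{j+1}-z^j\|\leq\kappa_r\|r(y)\|$ with $\kappa_r:=1/\bigl(\sqrt{2c_d}\,(1-\sqrt\theta)\bigr)$. So $z^j$ converges, and its limit lies in $\mathcal S$ because $\Phi(z^j)\to0$. This proves \eqref{eq:residual_bound}. The first bound in \eqref{eq:rates} follows from \eqref{eq:safeguard} and \eqref{eq:contraction} by induction, and the second then follows from \eqref{eq:residual_bound}.
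\end{proof}

\subsection{The matrix condition and global convergence}\label{sec:matrix}

Following \cite{xzz}, let $C_\Theta:=P\Theta-Q(I-\Theta)$ and $\mu_C:=\inf_\Theta\sigma_{\min}(C_\Theta)$. Here $\Theta$ ranges over the diagonal matrices with diagonal entries in $[0,1]$, and $\sigma_{\min}$ is the least of the $\min\{m,n\}$ singular values. In \cite{xzz}, a suitable $\Theta$ is selected at a stationary point. Selecting one at every point gives a proximal Polyak--\L{}ojasiewicz inequality in the sense of \cite{karimi}.

\begin{theorem}\label{thm:matrix}
Let $m\leq n$ and $\mu_C>0$. Then all projected stationary points lie in $\mathcal S$. Under Assumption~\ref{ass:step}, the conclusions of Lemma~\ref{lem:contraction} hold with $\theta=1-\underline\alpha\mu_C^2$. In particular, $\Phi(y^k)\to0$, $\dist(y^k,\mathcal S)\to0$, and all accumulation points of $\{y^k\}$ lie in $\mathcal S$.
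\end{theorem}

\begin{proof}
Fix $\alpha>0$ and $y=(x^+,x^-)\in\mathcal C$, and put $p:=P^\top r(y)$ and $p':=-Q^\top r(y)$. Let $d_i$ be the point nearest to $0$ in the interval with endpoints $p_i$ and $p_i'$. Then $d=C_\Theta^\top r(y)$ for an admissible $\Theta$, so $\|d\|\geq\mu_C\|r(y)\|$ because $m\leq n$.

Each difference quotient $\lambda$ of $\varphi_i(t):=p_it^+-p_i't^-$ lies in that interval and therefore satisfies $\lambda d_i\geq d_i^2$. For $z:=((x-\alpha d)^+,(x-\alpha d)^-)\in\mathcal C$, this gives
\[
    \langle\nabla\Phi(y),z-y\rangle=\sum_i\bigl(\varphi_i(x_i-\alpha d_i)-\varphi_i(x_i)\bigr)\leq-\alpha\|d\|^2.
\]
Also $\|z-y\|\leq\alpha\|d\|$, since $x\mapsto(x^+,x^-)$ is $1$-Lipschitz. Hence every $\bar y\in\mathcal P_\alpha(y)$ satisfies
\[
    \psi_\alpha(y,\bar y)\leq\psi_\alpha(y,z)\leq-\tfrac\alpha2\|d\|^2\leq-\alpha\mu_C^2\Phi(y).
\]
If $\bar y=y$, this forces $\Phi(y)=0$. Under Assumption~\ref{ass:step}, it gives \eqref{eq:contraction} by Lemma~\ref{lem:descent}, and $\theta\in(0,1)$ because $\mu_C^2\leq\|P\|^2\leq L$.
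\end{proof}

\subsection{Error bounds and the linear rate}\label{sec:linear}

We now drop the matrix condition and work under the general hypotheses of \cite{xzz}.

\begin{assumption}\label{ass:main}
The set $\mathcal L_0$ is bounded, and all projected stationary points lie in $\mathcal S$.
\end{assumption}

The following proposition is the core of the proof. If steps could be arbitrarily short relative to the residual, then the component of the residual along its limiting direction would be positive, eventually constant, and convergent to zero.

\begin{proposition}\label{prop:key}
Under Assumptions~\ref{ass:step} and~\ref{ass:main}, there is $\kappa>0$ such that
\begin{equation}\label{eq:key}
    \|r(y)\|\leq\kappa\|\bar y-y\|\qquad\text{for every step}.
\end{equation}
\end{proposition}

\begin{proof}
Otherwise there are steps $(z^j,\beta_j,\bar z^j)$ with $t_j:=\|r(z^j)\|>0$ and $(\bar z^j-z^j)/t_j\to0$. By compactness, we may assume that
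\[
    z^j\to z^*\in\mathcal L_0,\qquad \beta_j\to\beta>0,\qquad r(z^j)/t_j\to w,\qquad\|w\|=1.
\]
The $t_j$ are bounded, so $\bar z^j\to z^*$ as well. Passing to the limit in $\psi_{\beta_j}(z^j,\bar z^j)\leq\psi_{\beta_j}(z^j,z)$ for each $z\in\mathcal C$ shows that $z^*\in\mathcal P_\beta(z^*)$. Hence $r(z^*)=0$. Since $r(\bar z^j)=r(z^j)+H(\bar z^j-z^j)$, the numbers $a_j:=\langle w,r(\bar z^j)\rangle$ satisfy
\begin{equation}\label{eq:two_limits}
    a_j\to0,\qquad a_j/t_j\to1.
\end{equation}

On the other hand, Proposition~\ref{prop:projection} gives
\[
    \bar z^j\odot\left(\frac{\bar z^j-z^j}{\beta_jt_j}+H^\top\frac{r(z^j)}{t_j}\right)=0,
\]
and the vector in parentheses tends to $H^\top w$. So, for all large $j$, the vector $\bar z^j$ vanishes in every entry in which $H^\top w$ does not. For these $j$,
\[
    a_j=\langle H^\top w,\bar z^j\rangle-\langle w,c\rangle=-\langle w,c\rangle.
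\]
This constant is zero by the first limit in \eqref{eq:two_limits} and positive by the second, a contradiction.
\end{proof}

Both error bounds and the rate now follow from the two lemmas.

\begin{theorem}\label{thm:linear}
Let Assumptions~\ref{ass:step} and~\ref{ass:main} hold. Then $\mathcal S\neq\varnothing$, and there are $\kappa_r,\kappa_G>0$ satisfying \eqref{eq:residual_bound} and
\begin{equation}\label{eq:pg_bound}
    \dist(y,\mathcal S)\leq\frac{\kappa_G}{\alpha}\|\bar y-y\|\qquad\text{for every step}.
\end{equation}
Take any such constants, with $\kappa_G$ so large that
\begin{equation}\label{eq:theta}
    \theta:=1-\frac{2c_d\underline\alpha^2}{L\kappa_G^2}\in(0,1).
\end{equation}
Then Algorithm~\ref{alg:main} converges at the linear rates \eqref{eq:rates}.
\end{theorem}

\begin{proof}
Whenever $\kappa>\sqrt{2c_d}$ satisfies \eqref{eq:key}, Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:factor}
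    \Phi(\bar y)\leq\bigl(1-2c_d/\kappa^2\bigr)\Phi(y)\qquad\text{for every step}.
\end{equation}
Such a $\kappa$ exists by Proposition~\ref{prop:key}. Lemma~\ref{lem:contraction} therefore gives $\mathcal S\neq\varnothing$ and \eqref{eq:residual_bound}, and \eqref{eq:pg_bound} holds with $\kappa_G=\overline\alpha\kappa\kappa_r$.

Now let $\kappa_G$ be any constant satisfying \eqref{eq:pg_bound} and \eqref{eq:theta}. Since $\|r(y)\|\leq\sqrt L\dist(y,\mathcal S)$, inequality \eqref{eq:key} holds with $\kappa=\sqrt L\kappa_G/\underline\alpha$. For this $\kappa$, the factor in \eqref{eq:factor} is $\theta$, and Lemma~\ref{lem:contraction} gives \eqref{eq:rates}.
\end{proof}

\begin{remark}
For finite $\mathcal A$, the constants in \eqref{eq:residual_bound}, \eqref{eq:pg_bound}, and \eqref{eq:theta} are those of \cite[Proposition~3(i), Corollary~5, Theorem~5]{xzz}. The second paragraph of the proof serves only to recover the formula for $\theta$ given there. Taking $\mathcal A=[\underline\alpha,\overline\alpha]$ shows that the extra hypothesis in \cite[Remark~3]{xzz} can be omitted.
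\end{remark}

\subsection{Iteration bounds for face identification and termination}\label{sec:identification}

Keep the assumptions and constants of Theorem~\ref{thm:linear}. Let $\mathfrak F_{\mathcal S}$ be the set of faces that meet $\mathcal S$, and put
\[
    \gamma_{\mathcal S}:=\inf\{\dist(y,\mathcal S):y\in F_s,\ F_s\notin\mathfrak F_{\mathcal S}\},
    \qquad \inf\varnothing:=+\infty.
\]
There are finitely many faces, they are closed, and $\mathcal S\subseteq\mathcal L_0$ is compact. Hence $\gamma_{\mathcal S}>0$. For $t\geq0$, the least integer $k\geq0$ with $t\theta^{k/2}\leq1$ is
\[
    N(t):=\left\lceil\frac{2\log\max\{1,t\}}{\log(1/\theta)}\right\rceil.
\]

\begin{theorem}\label{thm:identification}
Let Assumptions~\ref{ass:step} and~\ref{ass:main} hold, and let $K_{\rm id}$ be the least integer $k\geq0$ with $C_0\theta^{k/2}<\gamma_{\mathcal S}$. Then $K_{\rm id}\leq N(2C_0/\gamma_{\mathcal S})$, and
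\[
    F(y^k),\,F(\bar y^{k+1})\in\mathfrak F_{\mathcal S}\qquad\text{for all }k\geq K_{\rm id}.
\]
If $\mathfrak F_{\mathcal S}=\{F_s\}$, then $F(y^k)=F(\bar y^{k+1})=F_s$ and $\vartheta(y^k)=\vartheta(\bar y^{k+1})=s$ for all $k\geq K_{\rm id}$.
\end{theorem}

\begin{proof}
The bound on $K_{\rm id}$ follows from the definition of $N$; both sides are $0$ if $\gamma_{\mathcal S}=+\infty$. Let $k\geq K_{\rm id}$ and $y\in\{y^k,\bar y^{k+1}\}$. By \eqref{eq:rates}, $\dist(y,\mathcal S)<\gamma_{\mathcal S}$, so every face containing $y$ belongs to $\mathfrak F_{\mathcal S}$. If $\mathfrak F_{\mathcal S}=\{F_s\}$, then $F_s$ is the only face containing $y$. A zero entry of $\vartheta(y)$ would place $y$ in two faces, so $\vartheta(y)=s$.
\end{proof}

It remains to bound the time at which the trigger fires on one of these faces.

\begin{corollary}\label{cor:termination}
Let Assumptions~\ref{ass:step} and~\ref{ass:main} hold. As in \cite{xzz}, assume that the refinement returns a point $\widehat y^{k+1}\in\mathcal S$ whenever $\mathcal T_k$ holds and $F(\bar y^{k+1})\in\mathfrak F_{\mathcal S}$.
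\begin{enumerate}
    \item[(i)] If $\tau>0$, then $y^K\in\mathcal S$ for $K=\max\{K_{\rm id},K_\tau\}+1$, where $K_\tau:=N\bigl(\sqrt{2\Phi(y^0)}/(s_c\tau)\bigr)$.
    \item[(ii)] If exactly one face meets $\mathcal S$, then $y^K\in\mathcal S$ for $K=K_{\rm id}+q$.
\end{enumerate}
\end{corollary}

\begin{proof}
A candidate in $\mathcal S$ is always accepted, and $K-1\geq K_{\rm id}$ in both cases. By Theorem~\ref{thm:identification}, it therefore suffices to check that $\mathcal T_{K-1}$ holds. In case~(i), \eqref{eq:rates} gives $\|r(\bar y^K)\|\leq\sqrt{2\Phi(y^0)}\,\theta^{K_\tau/2}\leq s_c\tau$. In case~(ii), Theorem~\ref{thm:identification} gives $\nu_{k+1}=\nu_k+1$ for all $k\geq K_{\rm id}$, so $\nu_K\geq q$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:identification} and Corollary~\ref{cor:termination} contain \cite[Theorem~6, Corollary~6]{xzz}. Their proofs use Assumption~\ref{ass:main} only through \eqref{eq:rates} and the compactness of $\mathcal S$. Suppose that $m=n$ and $\mu_C>0$. Each $y\in\mathcal C$ satisfies $Hy=C_\Theta(u-v)$ for a diagonal $0$--$1$ matrix $\Theta$, so $\|Hy\|\geq\mu_C\|y\|$ and $\mathcal S$ is compact. By Theorem~\ref{thm:matrix}, the iteration bounds then hold with $\theta=1-\underline\alpha\mu_C^2$ and with the explicit $\kappa_r$ from the proof of Lemma~\ref{lem:contraction}.
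\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

The linear rate and the iteration bounds of \cite{xzz} follow from the single inequality \eqref{eq:key}. The two distance estimates that drive the original proof become consequences of it, so no polyhedral error bound is needed. The proof of Theorem~\ref{thm:linear} applies unchanged to any nonempty closed set for which Proposition~\ref{prop:projection} holds, such as the nonnegative orthant or the set of vectors with at most a given number of nonzero entries. As in \cite{xzz}, the constants in the general case rest on compactness and are not computed from the data. Under the matrix condition, Theorem~\ref{thm:matrix} gives the rate in closed form.

\begin{thebibliography}{99}

\bibitem{alcantara}
J.~H. Alcantara and C.-p. Lee.
Global convergence and acceleration of projection methods for feasibility problems involving union convex sets.
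arXiv:2202.10052, 2022.

\bibitem{bolte}
J.~Bolte, T.~P. Nguyen, J.~Peypouquet, and B.~W. Suter.
From error bounds to the complexity of first-order descent methods for convex functions.
\emph{Math. Program.}, 165:471--507, 2017.

\bibitem{hoffman}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{J. Res. Nat. Bur. Standards}, 49(4):263--265, 1952.

\bibitem{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition.
arXiv:1608.04636, 2016.

\bibitem{lipong}
G.~Li and T.~K. Pong.
Calculus of the exponent of Kurdyka--\L{}ojasiewicz inequality and its applications to linear convergence of first-order methods.
\emph{Found. Comput. Math.}, 18:1199--1232, 2018.

\bibitem{lt-avi}
Z.-Q. Luo and P.~Tseng.
Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem.
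\emph{SIAM J. Optim.}, 2(1):43--54, 1992.

\bibitem{lt-descent}
Z.-Q. Luo and P.~Tseng.
On the linear convergence of descent methods for convex essentially smooth minimization.
\emph{SIAM J. Control Optim.}, 30(2):408--425, 1992.

\bibitem{robinson}
S.~M. Robinson.
Some continuity properties of polyhedral multifunctions.
\emph{Math. Programming Stud.}, 14:206--214, 1981.

\bibitem{vantreek}
K.~van Treek, J.~F. Pe\~na, J.~C. Vera, and L.~F. Zuluaga.
Linear convergence and error bounds for optimization without strong convexity.
arXiv:2510.27540, 2025.

\bibitem{wang}
X.~Wang, J.~Ye, X.~Yuan, S.~Zeng, and J.~Zhang.
Perturbation techniques for convergence analysis of proximal gradient method and other first-order algorithms via variational analysis.
arXiv:1810.10051, 2018.

\bibitem{xzz}
L.~Xiao, W.~Zhang, and J.~Zhong.
A safeguarded projected-gradient framework for complementarity constrained least squares problems.
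arXiv:2607.20786, 2026.

\end{thebibliography}

\end{document}
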